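\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ms}{M^\star}
\newcommand{\Zs}{Z^\star}
\newcommand{\Ns}{N^\star}
\newcommand{\Zt}{Z_{\mathrm{top}}}
\newcommand{\Zl}{Z_{\mathrm{tail}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PN}{\mathcal{P}_{\mathcal{T}^\perp}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Semi-Random Matrix Completion at the Optimal Sampling Rate}
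\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-random matrix completion, each entry of a $\mu$-incoherent rank-$r$ matrix is revealed with probability $p$, and an adversary who has seen the outcome then reveals further entries. Nuclear norm minimization is unaffected by this adversary. The known nearly-linear time algorithms pay for their robustness with polynomial factors in the sampling rate.

We remove this cost. For an $n_1\times n_2$ matrix with $n_1\le n_2$, we prove two results at the information-theoretically optimal rate $p=O(\mu r\log(n_1+n_2)/n_1)$. First, we give an explicit non-convex objective, with a nearly-linear number of variables, whose local minima all recover the matrix exactly. Second, we give an algorithm that reaches relative error $\eps$ from $m$ revealed entries in time $\tO(m\cdot\mathrm{poly}(\mu r)\log(1/\eps))$. Neither result depends on the condition number. The main tool is an $\ell_1$ error bound in which the residual is measured by a maximum-weight fractional matching on the revealed entries.
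\end{abstract}

\section{Introduction}

Matrix completion asks for an unknown rank-$r$ matrix $\Ms\in\R^{n_1\times n_2}$, given the values of a small set $\Omega$ of its entries. Fast algorithms for this problem work with low-rank factors, and their analyses usually need $\Omega$ to be uniformly random. In applications such as recommendation systems, some parts of the matrix are observed much more often than others.

Cheng and Ge~\cite{CG18} studied this issue in the following \emph{semi-random model}. Nature reveals each entry independently with probability $p$. An adversary sees $\Ms$ and nature's choices, and reveals any further entries it likes. The algorithm receives the union $\Omega$ and is not told which entries came from nature. We call this adversary \emph{adaptive}. A special case is the \emph{independent} model, where entries are revealed independently with unknown probabilities $p_{ij}\ge p$.

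The additional entries are correct, so they cannot hurt the convex relaxation. Cheng and Ge showed that they do break spectral initialization and create spurious local minima. This paper asks whether non-convex methods and nearly-linear time algorithms can withstand the adaptive adversary using no more samples than are needed to identify $\Ms$. We show that they can.

\subsection{Non-Convex Approaches in the Semi-Random Model}

Let $n_1\le n_2$, $n=n_1+n_2$ and $m=|\Omega|$. Let $\mu$ and $\kappa$ be the incoherence and the condition number of $\Ms$.

Cheng and Ge compute weights that make $\Omega$ spectrally similar to the complete bipartite graph. Their main theorem says that if
\[
p\ \ge\ C\,\frac{\mu^6r^6\kappa^6\log n}{n_1\eps^2},
\]
then every local minimum of a weighted, regularized least-squares objective has squared Frobenius error at most $\eps\|\Ms\|_F^2$. They left exact recovery open.

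Kelner, Li, Liu, Sidford and Tian~\cite{KLLST24} later gave the first high-accuracy nearly-linear time algorithm, by recomputing the weights as the iterate changes. To our knowledge this is the strongest previous algorithmic result. It is stated for the independent model with $p=\mathrm{poly}(r,\mu,\log n)/n$. In comparison, the rate needed to identify a square matrix is of order $\mu r\log n/n$; see \cite{CT10} and \cite[Theorem D.1]{Har26}.

\subsection{Our Results}

We stack the two factors of an estimate in a matrix $Z$ with $n$ rows. Its first $n_1$ rows form $Z_U$ and the remaining rows form $Z_V$. We assume that $r$ and the incoherence bound $\mu$ are known.\footnote{The notation $\tO(\cdot)$ hides powers of $\log n$ and $\log\log(1/\eps)$. Running times count operations on real numbers, including elementary functions and Gaussian sampling. As is customary, the SVD of a product of two factors with $k$ columns is charged $O(nk^2)$ operations.}

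\begin{theorem}[Main]\label{thm:main}
Suppose $p\ge C\mu r\log n/n_1$ for a large enough universal constant $C$. With probability $1-O(n^{-3})$ over nature's sample, the following hold for every choice of the adaptive adversary.
\begin{enumerate}
\item[(1)] Every local minimum $(Z,B,a)$ of Objective~\eqref{eq:obj} satisfies $Z_UZ_V^\top=\Ms$. The objective has $\tO(n(\mu r)^4)$ variables and needs no pre-processing.
\item[(2)] For any $0<\eps<1/2$, Algorithm~\ref{alg:main} runs in time $\tO(m(\mu r)^{16}\log(1/\eps))$. With probability at least $1-n^{-3}$ it returns $Z\in\R^{n\times r}$ with $\|Z_UZ_V^\top-\Ms\|_F^2\le\eps\|\Ms\|_F^2$.
\end{enumerate}
\end{theorem}

The following table compares the results, ignoring constant factors.

\begin{center}
\begin{tabular}{lllll}
\hline
 & Model & Sufficient $pn_1$ & Time in $\eps$ & Local minima\\
\hline
Cheng--Ge \cite{CG18} & adaptive & $(\mu r\kappa)^6\eps^{-2}\log n$ & $\mathrm{poly}(1/\eps)$ & approximate\\
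Kelner et al.\ \cite{KLLST24} & independent & $\mathrm{poly}(\mu,r,\log n)$ & $\mathrm{polylog}(1/\eps)$ & ---\\
Theorem~\ref{thm:main} & adaptive & $\mu r\log n$ & $\tO(\log(1/\eps))$ & exact\\
\hline
\end{tabular}
\end{center}

We do not know of an earlier landscape theorem or nearly-linear time algorithm at this rate for all $\mu$, $r$ and $\kappa$, even without an adversary.

Our approach does not try to make $\Omega$ look random. We measure a residual by the heaviest fractional matching among its revealed entries. This loss can only grow when entries are added, yet it never exceeds the nuclear norm of the residual. Combining it with a dual certificate on nature's entries gives an error bound that loses only $\mathrm{poly}(\mu r\log n)$ factors (Section~\ref{sec:error}). The bound has to be of $\ell_1$ type, because the usual $\ell_2$ stability bound loses a power of $n$~\cite{CP10}. Both parts of Theorem~\ref{thm:main} are derived from it.

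At the optimal rate, we obtain the dual certificate from a recent preprint of Hariri~\cite{Har26}. Appendix~\ref{app:golf} gives a separate construction from classical tools. It proves all of Theorem~\ref{thm:main} without that preprint, at the cost of a factor $\log(2\mu r)$ in $p$.

Our objective is overparameterized and differs from that of \cite{CG18}, and we make no claim about exact recovery with their weights. The time bound in part (2) is for a dedicated algorithm, and its exponent $16$ is not optimized.

\subsection{Related Work}

\paragraph{Matrix Completion.}
Dual certificates for nuclear norm minimization were introduced by Cand\`es and Recht~\cite{CR09} and refined in \cite{CT10,Gro11,Che15}. Ding and Chen~\cite{DC20} reached $O(\mu rn\log n\log(2\mu r))$ samples. Hariri~\cite{Har26} and Yan et al.~\cite{Yan26} removed the last factor. These bounds carry over to the semi-random model, but do not come with a nearly-linear time solver. Under uniform sampling, fast algorithms with small sample complexity appear in \cite{KLLST23b,CLY26}. In particular, Cai, Lu and You~\cite{CLY26} use $O(\mu rn\log n\log(2\mu r\kappa))$ samples. In that setting these works offer a much better dependence of the running time on $r$ than ours.

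\paragraph{Semi-Random Model.}
Semi-random models originate in graph problems~\cite{BS95,FK01}. Iterative reweighting was used for semi-random sparse recovery in \cite{KLLST23a} and for matrix sensing in \cite{GC23}. The idea of reweighting the current completion residual by solving a flow problem is due to \cite{KLLST24}, and our matching step is in the same spirit. Their analysis uses short-flat decompositions, while ours uses a dual certificate.

\paragraph{Non-Convex Optimization.}
Under uniform sampling, the absence of spurious local minima was proved in \cite{GLM16,GJZ17,CL19}, at rates that are at least quadratic in $r$ and polynomial in $\kappa$. Extra columns are known to improve the landscape of other low-rank problems \cite{BVB16,MMMO17,Zha22}. We borrow the device of averaging a second-order condition over many columns from \cite{MMMO17}. McRae~\cite{McR26} proves landscape results for nuclear-norm-regularized least squares under conditions weaker than restricted isometry.

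\paragraph{First-Order Methods.}
Our algorithm uses restarts under an error bound~\cite{RA20}, damped steps of Frank--Wolfe type~\cite{AHHL17}, and sketched matrix multiplicative weights~\cite{AK16}. It also uses a vector update that interpolates between exponentiated gradient~\cite{KW97} and gradient descent, similar to that of \cite{GHS20}.

\section{Preliminary}

\subsection{Notations}

For a matrix $A$, we write $A_i$ for row $i$ and $|A|$ for the entrywise absolute value. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\|A\|_{\max}$ is the largest absolute entry. For $S\in\R^{n_1\times n_2}$ let
$\widehat S=\bigl(\begin{smallmatrix}0&S\\S^\top&0\end{smallmatrix}\bigr)$.
The upper right $n_1\times n_2$ block of an $n\times n$ matrix $N$ is $N_{UV}$. We often use $\|Z_UZ_V^\top\|_*\le\frac12\|Z\|_F^2$.

The rows and columns of $\Ms$ are the $n$ vertices of a bipartite graph with edge set $\Omega$. We index both by their vertex numbers, and write $j\sim i$ for adjacency. Put $\omega_i=n_1^{-1/2}$ if $i$ is a row and $\omega_i=n_2^{-1/2}$ if $i$ is a column. For a matrix whose rows are indexed by vertices, define
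\[
\|A\|_\omega=\sum_i\omega_i\|A_i\|,\qquad\text{so that}\qquad \|A\|_\omega\le\sqrt2\,\|A\|_F .
\]

\subsection{Matrix Completion and Factored Formulation}

Let $\Ms=U\Sigma V^\top$ be a compact SVD, with $r\ge1$. The matrix is \emph{$\mu$-incoherent} if $\|U_i\|\le\sqrt{\mu r}\,\omega_i$ for all rows $i$ and $\|V_j\|\le\sqrt{\mu r}\,\omega_j$ for all columns $j$. This forces $\mu\ge1$. The tangent space is $\cT=\{UX^\top+X'V^\top\}$. Its orthogonal projector is $\PT$, and $\PN H=(I-UU^\top)H(I-VV^\top)$. Define
\[
Q=\frac1{\sqrt2}\begin{pmatrix}U\\V\end{pmatrix},\quad
Q'=\frac1{\sqrt2}\begin{pmatrix}U\\-V\end{pmatrix},\quad
P_\perp=I-QQ^\top,\quad
\Zs=Q(2\Sigma)^{1/2},\quad \Ns=\Zs(\Zs)^\top .
\]
Then $\Ns_{UV}=\Ms$ and $\tr\Ns=2\|\Ms\|_*$. The residual of $Z\in\R^{n\times k}$ is $R(Z)=Z_UZ_V^\top-\Ms$. Since $QQ^\top Z$ has rank at most $r$, the Eckart--Young theorem gives
\begin{equation}\label{eq:tail}
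\sum_{l>r}\sigma_l(Z)^2\le\|P_\perp Z\|_F^2 .
\end{equation}

\subsection{Fractional Matchings}

Give each row the capacity $c_i=\sqrt{n_2/n_1}$ and each column the capacity $c_j=\sqrt{n_1/n_2}$. Whenever $i\sim j$, we have $c_ic_j=1$ and $c_i\omega_j=\omega_i$. Let $\cS$ be the set of matrices $S$ supported on $\Omega$ with $\sum_{j\sim i}|\widehat S_{ij}|\le c_i$ at every vertex $i$. The \emph{matching loss} is the seminorm
\[
L(R)=\max_{S\in\cS}\inner{S,R}.
\]
For square matrices it is the maximum weight of a matching in $\Omega$ with edge weights $|R_{ij}|$. Every $S\in\cS$ satisfies $|\widehat S|\omega\le\omega$ coordinatewise. By the Schur test,
\begin{equation}\label{eq:schur}
\|S\|\le\bigl\||\widehat S|\bigr\|\le1,\qquad\text{and hence}\qquad L(R)\le\|R\|_* .
\end{equation}

\section{Error Bounds from a Hidden Good Subset}\label{sec:error}

This section isolates the one property of $\Omega$ that we use, and derives error bounds from it.

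\begin{definition}[Good Observations]\label{def:good}
For $K\ge1$, the set $\Omega$ is \emph{$K$-good} if there are $\Omega_0\subseteq\Omega$ and $0<w\le1$ such that the following hold, where $L_0(R)=w\sum_{(i,j)\in\Omega_0}|R_{ij}|$.
\begin{enumerate}
\item[(a)] Every vertex $i$ has degree at most $c_i/w$ in $\Omega_0$.
\item[(b)] Every $H\in\cT$ satisfies $\sum_{i,j}\omega_i\omega_j|H_{ij}|\le4L_0(H)$.
\item[(c)] Some $Y$ supported on $\Omega_0$ satisfies $\PT Y=UV^\top$, $\|\PN Y\|\le\frac12$ and $\|Y\|_{\max}\le Kw$.
\end{enumerate}
\end{definition}

A superset of a $K$-good set is $K$-good, so the adversary cannot destroy this property. The set $\Omega_0$ and the matrix $Y$ are used only in the analysis. By (a) and \eqref{eq:schur},
\[
L_0(R)\le L(R)\le\|R\|_* .
\]

\begin{lemma}\label{lem:good}
There are universal constants $C,C'$ such that, if $p\ge C\mu r\log n/n_1$, then nature's sample is $K$-good for $K=C'\mu r\log^2n$ with probability $1-O(n^{-3})$.
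\end{lemma}

We defer the proof to Appendix~\ref{app:good}. In the rest of the main text, $\Omega$ is $K$-good and
\[
\lambda=2K+1\ge3 .
\]
The first consequence is the standard use of a dual certificate, written for factors.

\begin{lemma}\label{lem:cert}
Every $Z\in\R^{n\times k}$ satisfies $\|Z\|_F^2-2\|\Ms\|_*\ge\frac12\|P_\perp Z\|_F^2-2KL_0(R(Z))$.
\end{lemma}

\begin{proof}
Let $W=\PN Y$. Then $\widehat Y=QQ^\top-Q'Q'^\top+\widehat W$, where $\widehat W$ annihilates $Q$ and $Q'$ and has norm at most $\frac12$. Therefore $I-\widehat Y\succeq\frac12P_\perp$. Since $\inner{Y,\Ms}=\|\Ms\|_*$,
\[
\tfrac12\|P_\perp Z\|_F^2\le\inner{I-\widehat Y,ZZ^\top}=\|Z\|_F^2-2\|\Ms\|_*-2\inner{Y,R(Z)} .
\]
Finally, (c) gives $|\inner{Y,R(Z)}|\le KL_0(R(Z))$.
\end{proof}

Through Lemma~\ref{lem:cert}, both of our objectives will control the quantity
\[
\err(Z)=\|P_\perp Z\|_F^2+L_0(R(Z)).
\]
The next lemma converts this quantity into a distance from the ground truth. Its parts (2) and (3) involve neither $n$ nor $\kappa$. Call $Z$ \emph{balanced} if $Z_U^\top Z_U=Z_V^\top Z_V$.

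\begin{lemma}[Error Bound]\label{lem:error}
Let $\Gamma=C''\mu r$ for a large enough universal constant $C''$. Let $Z\in\R^{n\times k}$ with $k\ge r$.
\begin{enumerate}
\item[(1)] $\|R(Z)\|_F\le3n\err(Z)$.
\item[(2)] There is $O\in\R^{r\times k}$ with $OO^\top=I$ such that $\Delta=\Zs O-Z$ satisfies $\|\Delta\|_F^2\le\Gamma\err(Z)$.
\item[(3)] If $Z$ is balanced, the same $\Delta$ satisfies $\|\Delta Z^\top\|_\omega\le\Gamma\err(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\delta=\err(Z)$ and $R=R(Z)$. Decompose
\[
Z=Qz+Q'z'+X,\qquad z=Q^\top Z,\quad z'=Q'^\top Z .
\]
Then $\|z'\|_F^2+\|X\|_F^2=\|P_\perp Z\|_F^2\le\delta$. Also $U^\top Z_U=(z+z')/\sqrt2$, $V^\top Z_V=(z-z')/\sqrt2$, $X_U=(I-UU^\top)Z_U$ and $X_V=(I-VV^\top)Z_V$.

For (1), the matrix $\PN R=X_UX_V^\top$ has nuclear norm at most $\frac12\|X\|_F^2$. So $H=\PT R$ satisfies $L_0(H)\le L_0(R)+\frac12\|X\|_F^2\le\delta$. By (b),
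\begin{equation}\label{eq:l1}
\sum_{i,j}\omega_i\omega_j|H_{ij}|\le4\delta .
\end{equation}
Hence $\|R\|_F\le4\sqrt{n_1n_2}\,\delta+\delta/2\le3n\delta$.

For (2), note that $RV=HV$ and $R^\top U=H^\top U$. Incoherence and \eqref{eq:l1} give
\begin{equation}\label{eq:proj}
\|RV\|_\omega\le4\sqrt{\mu r}\,\delta,\qquad \|R^\top U\|_\omega\le4\sqrt{\mu r}\,\delta,\qquad \|U^\top RV\|_*\le4\mu r\delta .
\end{equation}
With $b=z'z^\top$ we have
\[
2U^\top RV=(zz^\top-z'z'^\top-2\Sigma)+(b-b^\top).
\]
These are the symmetric and antisymmetric parts, so each has nuclear norm at most $8\mu r\delta$. Put $D_1=(zz^\top)^{1/2}$ and $D_2=(2\Sigma)^{1/2}$. Then
\begin{equation}\label{eq:core}
\|D_2^2-D_1^2\|_*\le9\mu r\delta,\qquad\|b-b^\top\|_F\le8\mu r\delta .
\end{equation}
Take a polar decomposition $z=D_1O$ with $OO^\top=I$, so that $\Delta=Q(D_2-D_1)O-Q'z'-X$. The Powers--St{\o}rmer inequality~\cite{PS70} states that $\|D_2-D_1\|_F^2\le\|D_2^2-D_1^2\|_*$ for PSD matrices. It gives $\|\Delta\|_F^2\le10\mu r\delta$.

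For (3), we show that each term of
\[
\Delta z^\top=Q(D_2-D_1)D_1-Q'b-Xz^\top
\]
has $\|\cdot\|_\omega$-norm $O(\mu r\delta)$.

Let $x$ and $y$ be eigenvectors of $D_2$ and $D_1$, with eigenvalues $\alpha,\beta\ge0$. Then $x^\top(D_2-D_1)D_1y=(\alpha-\beta)\beta\,x^\top y$, whereas $x^\top(D_2^2-D_1^2)y=(\alpha-\beta)(\alpha+\beta)\,x^\top y$. Summing squares over orthonormal eigenbases gives $\|(D_2-D_1)D_1\|_F\le\|D_2^2-D_1^2\|_F\le9\mu r\delta$.

Balance says that $z^\top z'+z'^\top z=X_V^\top X_V-X_U^\top X_U$. Therefore
\[
\delta^2\ge\|z^\top z'+z'^\top z\|_F^2=2\|z^\top z'\|_F^2+2\tr(b^2)\ge2\tr(b^2)=2\|b\|_F^2-\|b-b^\top\|_F^2 .
\]
By \eqref{eq:core}, $\|b\|_F=O(\mu r\delta)$.

Since $z=\sqrt2\,V^\top Z_V+z'=\sqrt2\,U^\top Z_U-z'$, we have
\[
X_Uz^\top=\sqrt2\,(I-UU^\top)RV+X_Uz'^\top,\qquad
X_Vz^\top=\sqrt2\,(I-VV^\top)R^\top U-X_Vz'^\top .
\]
Now \eqref{eq:proj} and $\|Xz'^\top\|_F\le\delta$ give $\|Xz^\top\|_\omega=O(\mu r\delta)$.

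Finally, $Z^\top Z\preceq z^\top z+\delta I$. Thus $\|\Delta Z^\top\|_\omega\le\|\Delta z^\top\|_\omega+\sqrt\delta\,\|\Delta\|_\omega=O(\mu r\delta)$.
\end{proof}

\section{Recovery in Nearly-Linear Time}\label{sec:alg}

In this section we prove the algorithmic half of the main theorem.

\begin{theorem}[Our Recovery Algorithm]\label{thm:alg}
Suppose $\Omega$ is $K$-good for a given $K=O(\mu r\log^2n)$. Algorithm~\ref{alg:main} runs in time $\tO(m(\mu r)^{16}\log(1/\eps))$. With probability at least $1-n^{-3}$, it returns $Z\in\R^{n\times r}$ with $\|R(Z)\|_F\le\eps\|\Ms\|_F$.
\end{theorem}

For symmetric $N$, define the convex function $\cF(N)=\tr N+\lambda L(N_{UV}-\Ms)$. Our potential is $\gap(Z)=\cF(ZZ^\top)-2\|\Ms\|_*$. By Lemma~\ref{lem:cert},
\begin{equation}\label{eq:gap}
\gap(Z)\ge\tfrac12\|P_\perp Z\|_F^2+L(R(Z))\ge\tfrac12\err(Z).
\end{equation}

We first give an overview. Suppose $Z$ has $r$ columns, and let $\Delta$ be as in Lemma~\ref{lem:error}. By convexity, the matrix
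\[
(1-\theta)ZZ^\top+\theta\Ns=ZZ^\top+\theta(\Delta Z^\top+Z\Delta^\top+\Delta\Delta^\top)
\]
improves the gap by a factor $1-\theta$. We search for a substitute $A$ for $\Delta$ and a PSD substitute $E$ for $\Delta\Delta^\top$, using two separate online learners that play against a matching oracle. Lemma~\ref{lem:error} confines both targets to small sets, so $\mathrm{poly}(\mu r\log n)$ rounds suffice. To factor the resulting matrix we must add $\theta^2AA^\top$. For small $\theta$, this costs less than the step gains.

\subsection{The Algorithm}

The \emph{normal form} of $Z$ is obtained from a compact SVD $Z_UZ_V^\top=U_1\Sigma_1V_1^\top$, with decreasing singular values, by stacking $U_1\Sigma_1^{1/2}$ on $V_1\Sigma_1^{1/2}$. We append zero columns if there are fewer than $r$. This operation preserves $R(Z)$ and does not increase $\|Z\|_F$. For $Z$ in normal form, write $Z=(\Zt,\Zl)$, where $\Zt$ consists of the first $r$ columns. The matrix $\Zt$ is balanced and has orthogonal columns. By \eqref{eq:tail}, $\|\Zl\|_F^2\le\|P_\perp Z\|_F^2$.

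Call $B$ a \emph{$\theta$-sketch} of a PSD matrix $E$ if $|(BB^\top-E)_{ij}|\le\theta\sqrt{E_{ii}E_{jj}}$ for all $i,j$. For a small enough universal constant $c_0>0$, set
\[
\theta=\frac{c_0}{\lambda\Gamma},\qquad\eta=\frac{\theta}{\mu r},\qquad\lambda'=\lambda+\frac\theta4,\qquad
T=\Bigl\lceil\frac{\ln n}{\eta^2}\Bigr\rceil,\qquad J=\Bigl\lceil\frac{2\ln(6\lambda)}{\theta}\Bigr\rceil .
\]

The learner for $A$ comes from the following lemma. It does not need to know how its inputs decompose.

\begin{lemma}[Vector Learner]\label{lem:learner}
Let $v\in\R^d$ have positive coordinates, and let $0<\eta\le1/16$. There is a deterministic rule that computes $x_t\in\R^d$ from $g_1,\dots,g_{t-1}$ in time $O(d)$ per round, with the following guarantee. Suppose each $g_t$ equals $g_t'+g_t''$ with $|g_t'|\le v$ coordinatewise and $\|g_t''\|\le1$. Then every $u$ with $\|u\|\le1$ and $\inner{v,|u|}\le1$ satisfies
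\[
\sum_{t=1}^T\bigl(\inner{g_t,x_t-u}+\eta\|x_t\|^2\bigr)\le\frac{2+\ln(2d)}\eta+22\eta T .
\]
\end{lemma}

The learner for $E$ is matrix multiplicative weights.

\begin{lemma}[\cite{AK16}]\label{lem:mmw}
Let $0<\eta\le1$, and let $H_1,\dots,H_T$ be symmetric $d\times d$ matrices of norm at most $1$. Let $X_t$ be $\exp(-\eta\sum_{s<t}H_s)$ divided by its trace. Every PSD matrix $X$ of trace $1$ satisfies $\sum_t\inner{H_t,X_t-X}\le\eta T+(\ln d)/\eta$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Semi-random matrix completion}\label{alg:main}
$Z\gets0\in\R^{n\times r}$, \ $\delta\gets\lambda n\max_{(i,j)\in\Omega}|\Ms_{ij}|$\;
\For{$\lceil\log_2(6\lambda n^2/\eps)\rceil$ epochs}{
  \lFor{$j=0,\dots,J-1$}{$Z\gets\textsc{Step}(Z,(1-\theta/2)^j\delta)$}
  $Z\gets\Zt$, \ $\delta\gets\delta/2$\;
}
\Return $Z$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Step}(Z,\delta)$}\label{alg:step}
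$\rho\gets3\Gamma\delta$, \ $G\gets\Zt^\top\Zt+\rho I$ (a diagonal matrix)\;
Define $N(A,E)=ZZ^\top-\theta\Zl\Zl^\top+\theta(A\Zt^\top+\Zt A^\top+E)$\;
Start the learner of Lemma~\ref{lem:learner} on $\R^{n\times r}$ with $v_{il}=\omega_i\sqrt{G_{ll}}/(3\sqrt{r\rho})$\;
\For{$t=1,\dots,T$}{
  $A_t\gets\sqrt\rho\,x_t$\;
  Compute a $\theta$-sketch $B_t$ of $E_t=\rho W_t/(1+\tr W_t)$, where $W_t=\exp(-\frac\eta\lambda\sum_{s<t}\Lambda_s)$\;
  Evaluate $R_t=N(A_t,B_tB_t^\top)_{UV}-\Ms$ on $\Omega$\;
  Find $S_t\in\cS$ with $\lambda'\inner{S_t,R_t}\ge\lambda L(R_t)$, and put $\Lambda_t=I+\frac{\lambda'}2\widehat S_t$\;
  Give $g_t=\Lambda_t\Zt/(3\lambda\mu r\sqrt\rho)$ to the learner\;
}
$\bar A\gets\frac1T\sum_tA_t$, and compute a $\theta$-sketch $B$ of $\bar E=\frac1T\sum_tB_tB_t^\top$\;
\Return the normal form of $Z^+=(\Zt+\theta\bar A,\ \sqrt{1-\theta}\,\Zl,\ \sqrt\theta\,B)$\;
\end{algorithm}

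No dense $n\times n$ matrix is ever formed. The next two lemmas bound the cost and the progress of a step.

\begin{lemma}\label{lem:implement}
Let $0<\zeta<1/2$. Each sketch in Algorithm~\ref{alg:step} can be computed with $k_0=O(\theta^{-2}\log(n/\zeta))$ columns and failure probability at most $\zeta$. This takes time $\tO(mk_0/\eta)$ for $B_t$ and $O(nTk_0^2)$ for $B$. Each $S_t$ can be found in time $\tO(m\lambda^2/\theta^2)$. Moreover, $n\le2m$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $Z$ be in normal form with $\gap(Z)\le\delta$, where $\delta>0$. If all sketches succeed, the output of $\textsc{Step}(Z,\delta)$ has gap at most $(1-\theta/2)\delta$.
\end{lemma}

Lemmas~\ref{lem:learner} and~\ref{lem:implement} are proved in Appendix~\ref{app:alg}.

\subsection{Analysis}

Let $\Lambda=I+\frac s2\widehat S$ with $S\in\cS$ and $0\le s\le\lambda+1$. Since $\lambda\ge3$, we have $|\Lambda|\omega\le\lambda\omega$ and $\|\Lambda\|\le\||\Lambda|\|\le\lambda$. So for any $A$, and any $\theta$-sketch $B$ of $E$,
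\begin{equation}\label{eq:lip}
|\inner{\Lambda,AA^\top}|\le\lambda\|A\|_F^2,\qquad|\inner{\Lambda,BB^\top-E}|\le\theta\lambda\tr E .
\end{equation}
The function $\cF$ is a maximum of affine functions whose gradients have this form. Hence \eqref{eq:lip} also bounds the change in $\cF$ when its argument moves by $AA^\top$ or by $BB^\top-E$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By \eqref{eq:gap}, $\err(\Zt)\le\err(Z)+\frac12\|\Zl\|_F^2\le3\delta$. Lemma~\ref{lem:error} gives $Z^\circ=\Zs O$ and $\Delta=Z^\circ-\Zt$ with
\[
\|\Delta\|_F^2\le\rho,\qquad\|\Delta\Zt^\top\|_\omega\le\rho .
\]
We compare the iterates with $N_\theta=N(\Delta,\Delta\Delta^\top)=(1-\theta)ZZ^\top+\theta\Ns$.

\emph{The vector learner.} Let $u=\Delta/\sqrt\rho$. Then $\|u\|_F\le1$. By Cauchy--Schwarz in each row,
\[
\inner{v,|u|}\le\frac{\|\Delta G^{1/2}\|_\omega}{3\rho}\le\frac{\|\Delta\Zt^\top\|_\omega+\sqrt\rho\,\|\Delta\|_\omega}{3\rho}\le1 .
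\]
Split $g_t$ according to $\Lambda_t\Zt=\Lambda_tZ^\circ-\Lambda_t\Delta$. The second part has Frobenius norm at most $1$, since $\|\Lambda_t\Delta\|_F\le\lambda\sqrt\rho$. For the first part, column $l$ of $Z^\circ=\Zt+\Delta$ lies in the range of $Q$ and has norm at most $\sqrt{2G_{ll}}$. Since $\|Q_j\|\le\sqrt{\mu r/2}\,\omega_j$, we get $|Z^\circ_{jl}|\le\sqrt{\mu rG_{ll}}\,\omega_j$. Using $|\Lambda_t|\omega\le\lambda\omega$,
\[
\frac{|(\Lambda_tZ^\circ)_{il}|}{3\lambda\mu r\sqrt\rho}\le\frac{\omega_i\sqrt{G_{ll}}}{3\sqrt{\mu r\rho}}\le v_{il}.
\]
So Lemma~\ref{lem:learner} applies. Multiplying its conclusion by $6\lambda\mu r\rho/T$ gives
\begin{equation}\label{eq:regA}
\frac1T\sum_t\Bigl(2\inner{\Lambda_t\Zt,A_t-\Delta}+6\lambda\theta\|A_t\|_F^2\Bigr)\le O(\lambda\theta\rho).
\end{equation}

\emph{The matrix learner.} Apply Lemma~\ref{lem:mmw} in dimension $n+1$, with $H_t=\diag(\Lambda_t/\lambda,0)$ and $X=\diag(\Delta\Delta^\top/\rho,\,1-\|\Delta\|_F^2/\rho)$. The leading block of $X_t$ is $E_t/\rho$. Adding the sketching error from \eqref{eq:lip} gives
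\begin{equation}\label{eq:regE}
\frac1T\sum_t\inner{\Lambda_t,B_tB_t^\top-\Delta\Delta^\top}\le O(\lambda\eta\rho)+\lambda\theta\rho=O(\lambda\theta\rho).
\end{equation}

\emph{Combining the two.} Let $N_t=N(A_t,B_tB_t^\top)$. The affine function $\ell_t(N)=\tr N+\lambda'\inner{S_t,N_{UV}-\Ms}$ has gradient $\Lambda_t$. By the choice of $S_t$,
\[
\cF(N_t)\le\ell_t(N_t)=\ell_t(N_\theta)+\theta\bigl(2\inner{\Lambda_t\Zt,A_t-\Delta}+\inner{\Lambda_t,B_tB_t^\top-\Delta\Delta^\top}\bigr).
\]
Since $L(R(Z))\le\delta$ by \eqref{eq:gap},
\[
\ell_t(N_\theta)\le\tr N_\theta+\lambda'(1-\theta)L(R(Z))\le2\|\Ms\|_*+(1-\theta)\delta+\theta\delta/4 .
\]
Average over $t$, and use \eqref{eq:regA}, \eqref{eq:regE} and convexity:
\[
\cF(N(\bar A,\bar E))+6\lambda\theta^2\|\bar A\|_F^2\le2\|\Ms\|_*+(1-3\theta/4)\delta+O(\lambda\theta^2\rho).
\]
We have $Z^+(Z^+)^\top=N(\bar A,\bar E)+\theta(BB^\top-\bar E)+\theta^2\bar A\bar A^\top$ and $\tr\bar E\le2\rho$. By \eqref{eq:lip}, the last two terms increase $\cF$ by at most $2\lambda\theta^2\rho+\lambda\theta^2\|\bar A\|_F^2$. As $\lambda\theta\rho=3c_0\delta$, we conclude that
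\[
\gap(Z^+)\le(1-3\theta/4+O(c_0\theta))\delta\le(1-\theta/2)\delta .
\]
Passing to the normal form does not increase the gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\zeta$ be $n^{-3}$ divided by the total number of sketches. With probability at least $1-n^{-3}$ they all succeed. Assume that they do.

We claim that $\gap(Z)\le\delta$ before and after every epoch. At the start, $\gap(0)\le\lambda L(\Ms)\le\delta$, because $\sum_{ij}|S_{ij}|\le\sqrt{n_1n_2}$ for $S\in\cS$. Also $\delta>0$, by (b) with $H=\Ms$. By Lemma~\ref{lem:step}, the $J$ steps of an epoch reduce the gap to at most $\delta/(6\lambda)$. Then \eqref{eq:lip}, \eqref{eq:tail} and \eqref{eq:gap} give
\[
\gap(\Zt)\le\gap(Z)+\lambda\|\Zl\|_F^2\le(1+2\lambda)\gap(Z)\le\delta/2,
\]
which proves the claim.

The initial $\delta$ is at most $\lambda n\|\Ms\|_F$, so the final one is at most $\eps\|\Ms\|_F/(6n)$. Lemma~\ref{lem:error}(1) and \eqref{eq:gap} now give $\|R(Z)\|_F\le\eps\|\Ms\|_F$.

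For the running time, $J$ and $1/\theta$ are $\tO((\mu r)^2)$. Also $1/\eta=\tO((\mu r)^3)$, $k_0=\tO((\mu r)^4)$ and $T=\tO((\mu r)^6)$. The iterate never has more than $r+Jk_0=\tO((\mu r)^6)$ columns. We evaluate the constant part of $N(A,E)$ on $\Omega$ once per step. By Lemma~\ref{lem:implement}, a round then costs $\tO(m(\mu r)^7)$. The last sketch of a step costs $\tO(n(\mu r)^{14})$, and the normal form costs $\tO(n(\mu r)^{12})$. Thus a step costs $\tO(m(\mu r)^{14})$, and there are $O(J\log(n/\eps))$ steps.
\end{proof}

\section{An Objective with No Spurious Local Minima}\label{sec:landscape}

By LP duality, $L(R)$ is the minimum of $\sum_ic_is_i$ over $s\ge0$ subject to $|R_{ij}|\le s_i+s_j$ on $\Omega$. Our objective makes the slacks $s_i$ into variables and replaces these constraints by a steep penalty. It also adds a block $B$ of extra columns, and ties the slack at each vertex to the corresponding row of $B$.

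Let $q$ be the smallest even integer that is at least $3\log_2n$, and set
\[
\gamma=\frac1{3000\,q^4\Gamma},\qquad\xi=\frac\gamma\lambda,\qquad k=\lceil\xi^{-2}\rceil .
\]
The variables are $Z\in\R^{n\times r}$, $B\in\R^{n\times k}$ and $a\in\R^n$. Define
\[
R=Z_UZ_V^\top+B_UB_V^\top-\Ms,\qquad y_i=a_i^2+\xi\|B_i\|^2,\qquad s_i=\frac{y_i+\bar y}{c_i},\qquad s_{ij}=s_i+s_j ,
\]
where a bar denotes the mean over the $n$ vertices. The objective is
\begin{equation}\label{eq:obj}
f(Z,B,a)=\|Z\|_F^2+(1+\gamma)\|B\|_F^2+\lambda\Psi,\qquad
\Psi=\sum_ic_is_i+\sum_{(i,j)\in\Omega}\frac{R_{ij}^q}{s_{ij}^{q-1}} .
\end{equation}
When $s_{ij}=0$, the fraction is $0$ if $R_{ij}=0$ and $+\infty$ otherwise. This happens only when $(B,a)=0$. Everywhere else $f$ is smooth, and its value and gradient can be computed in time $O(mk)$. All sublevel sets of $f$ are compact.

\begin{theorem}\label{thm:landscape}
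Suppose $\Omega$ is $K$-good. No point with $(B,a)\ne0$ satisfies both $\nabla f=0$ and $\nabla^2f\succeq0$. Every local minimum of $f$ is global and satisfies $B=0$, $a=0$ and $Z_UZ_V^\top=\Ms$.
\end{theorem}

Write $\widetilde Z=(Z,B)$ and $g=f(Z,B,a)-2\|\Ms\|_*$. We have $|R_{ij}|\le s_{ij}+R_{ij}^q/s_{ij}^{q-1}$. Sum this over $\Omega_0$ with weight $w\le1$ and use (a) to get $L_0(R)\le\Psi$. Lemma~\ref{lem:cert} then gives
\begin{equation}\label{eq:g}
g\ge\tfrac12\|P_\perp\widetilde Z\|_F^2+\Psi\ge\tfrac12\err(\widetilde Z).
\end{equation}
In particular, $(\Zs,0,0)$ is a global minimum. The next lemma collects what the optimality conditions imply in the smooth region.

\begin{lemma}\label{lem:critical}
Suppose $(B,a)\ne0$, $\nabla f=0$ and $\nabla^2f\succeq0$. Then there is a symmetric matrix $\Lambda$ such that
\begin{enumerate}
\item[(1)] $\Lambda Z=0$ and $g\le-\inner{\Lambda,\Ns}$;
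\item[(2)] $\Lambda\succeq-13q^2\gamma I$;
\item[(3)] $\|B\|^2\le54q^2g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_{ij}=\tau_{ji}=R_{ij}/s_{ij}$ for $(i,j)\in\Omega$. With $R$ held fixed,
\[
\nu_i:=\frac{\partial\Psi}{\partial y_i}=\beta_i+\bar\beta,\qquad\text{where}\quad\beta_i=1-\frac{q-1}{c_i}\sum_{j\sim i}\tau_{ij}^q\le1 .
\]
If $a_i\ne0$, then $\partial f/\partial a_i=2\lambda\nu_ia_i$ forces $\nu_i=0$. If $a_i=0$, then $\partial^2f/\partial a_i^2=2\lambda\nu_i\ge0$. Thus $0\le\nu_i\le2$ and $\beta_i\ge-1$ for all $i$. It follows that
\begin{equation}\label{eq:load}
\sum_{j\sim i}\tau_{ij}^q\le c_i,\qquad\sum_{j\sim i}\tau_{ij}^{q-2}\le c_i(n/c_i)^{2/q}\le2c_i .
\end{equation}
The second bound uses H\"older's inequality, $c_i\ge n^{-1/2}$ and $q\ge3\log_2n$. These bounds hold however many edges the adversary has placed at $i$.

\emph{Proof of (1).} Regard $f$ as a function of $N=ZZ^\top$, $E=BB^\top$ and $\alpha=(a_i^2)_i$. Both $R$ and $s$ are affine in these variables, and $(x,s)\mapsto x^q/s^{q-1}$ is convex for $s>0$. So this function is convex on the region $s>0$. Its gradients in $N$, $E$ and $\alpha$ are $\Lambda$, $\Lambda+D$ and $\lambda\nu$, where
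\[
\Lambda=I+\tfrac\lambda2\widehat S,\qquad S_{ij}=q\tau_{ij}^{q-1}\ \text{ on $\Omega$ and $0$ elsewhere},\qquad D=\gamma\diag(1+\nu_i).
\]
Note that $\gamma I\preceq D\preceq3\gamma I$. The condition $\nabla f=0$ says that
\begin{equation}\label{eq:first}
\Lambda Z=0,\qquad(\Lambda+D)B=0,\qquad\nu_i\alpha_i=0\ \text{ for all }i .
\end{equation}
Apply the gradient inequality between $(N,E,\alpha)$ and $(\Ns,0,t\mathbf 1)$, and let $t\downarrow0$. By \eqref{eq:first}, it gives $2\|\Ms\|_*\ge f+\inner{\Lambda,\Ns}$.

\emph{A second-order inequality.} Consider a smooth curve through the point along which $a$ is constant. Dots denote derivatives at the point. Then
\[
0\le\ddot f=\inner{\Lambda,\ddot N}+\inner{\Lambda+D,\ddot E}+\lambda q(q-1)\sum_\Omega\tau_{ij}^{q-2}\frac{(\dot R_{ij}-\tau_{ij}\dot s_{ij})^2}{s_{ij}} .
\]
We use \eqref{eq:load} and the inequality $(\sum x_l)^2/\sum h_l\le\sum x_l^2/h_l$ for $h_l\ge0$, with $0/0=0$. They give
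\[
\sum_\Omega\tau_{ij}^q\frac{\dot s_{ij}^2}{s_{ij}}\le\sum_ic_i\frac{\dot s_i^2}{s_i}
=\sum_i\frac{(\dot y_i+\dot{\bar y})^2}{y_i+\bar y}\le2\sum_i\frac{\dot y_i^2}{y_i}\le8\xi\|\dot B\|_F^2 .
\]
The last step holds because $\dot y_i=2\xi\inner{B_i,\dot B_i}$ and $y_i\ge\xi\|B_i\|^2$. Therefore
\begin{equation}\label{eq:second}
0\le\inner{\Lambda,\ddot N}+\inner{\Lambda+D,\ddot E}+2\lambda q^2\sum_\Omega\tau_{ij}^{q-2}\frac{\dot R_{ij}^2}{s_{ij}}+16q^2\gamma\|\dot B\|_F^2 .
\end{equation}

\emph{Proof of (2).} Fix a unit vector $x\in\R^n$, and move column $l$ of $B$ along the straight line in direction $x$. Then $\ddot N=0$, $\ddot E=2xx^\top$, $\|\dot B\|_F=1$ and $\dot R_{ij}=x_iB_{jl}+x_jB_{il}$. For $j\sim i$ we have $\|B_j\|^2\le c_js_j/\xi\le s_{ij}/(\xi c_i)$. So \eqref{eq:load} gives
\[
\sum_{l=1}^k\sum_\Omega\tau_{ij}^{q-2}\frac{(x_iB_{jl}+x_jB_{il})^2}{s_{ij}}
\le\frac2\xi\sum_i\frac{x_i^2}{c_i}\sum_{j\sim i}\tau_{ij}^{q-2}\le\frac4\xi .
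\]
Averaging \eqref{eq:second} over the $k$ columns yields
\[
0\le2x^\top(\Lambda+D)x+\frac{8\lambda q^2}{\xi k}+16q^2\gamma .
\]
Since $\lambda/(\xi k)\le\gamma$, we obtain $x^\top\Lambda x\ge-(3+12q^2)\gamma\ge-13q^2\gamma$.

\emph{Proof of (3).} Choose unit vectors $u$ and $v$ such that $z=Zu$ has norm $\sigma_r(Z)$ and $b=Bv$ has norm $\|B\|$. Rotate these two directions into each other:
\[
Z(t)=Z+(z\cos t+b\sin t-z)u^\top,\qquad B(t)=B+(b\cos t-z\sin t-b)v^\top .
\]
Along this curve $N+E$ is constant, and so is $R$. Also $\ddot E=2(zz^\top-bb^\top)$ and $\|\dot B\|_F=\|z\|$. Thus \eqref{eq:second} gives $0\le(6+16q^2)\gamma\|z\|^2-2\gamma\|b\|^2$, and hence
\[
\|b\|^2\le9q^2\sigma_r(Z)^2 .
\]
By \eqref{eq:first}, $Z^\top DB=0$. So every unit vector $(h,t)\in\R^r\times\R$ satisfies
\[
3\gamma\|Zh+tb\|^2\ge(Zh+tb)^\top D(Zh+tb)\ge\gamma\bigl(\|Zh\|^2+t^2\|b\|^2\bigr)\ge\frac{\gamma\|b\|^2}{9q^2}.
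\]
This shows that $\sigma_{r+1}(\widetilde Z)^2\ge\|B\|^2/(27q^2)$. On the other hand, $\sigma_{r+1}(\widetilde Z)^2\le2g$ by \eqref{eq:tail} and \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
First suppose that $(B,a)\ne0$, $\nabla f=0$ and $\nabla^2f\succeq0$. Then $g\ge\Psi>0$. Apply Lemma~\ref{lem:error}(2) to $\widetilde Z$, and split $O=(O_1,O_2)$ after its first $r$ columns. With \eqref{eq:g}, this gives
\[
\Zs=ZO_1^\top+BO_2^\top+\Delta O^\top,\qquad\|\Delta\|_F^2\le2\Gamma g .
\]
The matrix $\Lambda$ of Lemma~\ref{lem:critical} annihilates the first term, and $\|O_2\|_F^2\le r\le\Gamma$. Therefore
\[
g\le-\inner{\Lambda,\Ns}\le13q^2\gamma\|BO_2^\top+\Delta O^\top\|_F^2\le26q^2\gamma\,(54q^2r+2\Gamma)\,g\le g/2 ,
\]
a contradiction.

So every local minimum has $(B,a)=0$. Its value is finite, because points of finite value are dense. Hence $R$ vanishes on $\Omega$. Apply Lemma~\ref{lem:error}(2) to $Z$ to obtain $\Delta$ with $\|\Delta\|_F^2\le2\Gamma g$. For $0\le t\le1$, consider the continuous path
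\[
Z(t)=Z+t\Delta,\qquad B(t)=\sqrt{t(1-t)}\,(\Delta,0),\qquad a(t)=0 .
\]
Along it, $Z(t)Z(t)^\top+B(t)B(t)^\top=(1-t)ZZ^\top+t\Ns$. The residual therefore stays zero on $\Omega$, and $\lambda\Psi=2\gamma\|B(t)\|_F^2$. The objective changes by
\[
-tg+3\gamma t(1-t)\|\Delta\|_F^2\le-tg(1-6\gamma\Gamma).
\]
Since $6\gamma\Gamma<1$, local minimality forces $g=0$. By \eqref{eq:g} and Lemma~\ref{lem:error}(1), $Z_UZ_V^\top=\Ms$.
\end{proof}

Theorem~\ref{thm:main} now follows. By Lemma~\ref{lem:good}, with probability $1-O(n^{-3})$ every superset of nature's sample is $K$-good for $K=O(\mu r\log^2n)$. Part (1) is Theorem~\ref{thm:landscape}, where $k=O(\lambda^2\Gamma^2q^8)=\tO((\mu r)^4)$. Part (2) is Theorem~\ref{thm:alg}.

\section{Conclusions}

An adaptive semi-random adversary does not raise the order of the sampling rate needed for matrix completion, even if one asks for a nearly-linear time algorithm or for an objective without spurious local minima. Both facts follow from a property of the observations that is preserved when entries are added.

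Several questions remain. Our running time has a large exponent in $\mu r$, and it would be interesting to approach $\tO(mr\log(1/\eps))$. We do not know whether Theorem~\ref{thm:landscape} holds with only $O(r)$ columns, or how quickly generic local search converges on Objective~\eqref{eq:obj}. We have also treated only exact observations, whereas \cite{KLLST24} allows noise in the independent model.

\appendix

\section{Random Observations Are Good: Proof of Lemma~\ref{lem:good}}\label{app:good}

Goodness passes to supersets, so we may assume that $p$ equals its stated lower bound. Let $\Omega_0$ be nature's sample, and let $w=1/(2p\sqrt{n_1n_2})\le1$. Since $p\le1$ and $C$ is large, $n$ exceeds any fixed constant we need.

\subsection{Degrees and the Tangent Space}

By the Chernoff bound, with probability $1-O(n^{-3})$ all row degrees are at most $2pn_2$ and all column degrees are at most $2pn_1$. This is (a).

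For (b) we follow the symmetrization argument used for $\ell_1$ row sampling~\cite{CP15}. Index entries by $e$, and let $\chi_e$ be the indicator of $e\in\Omega_0$. Let $\Pi$ be the matrix of $\PT$ in the entry basis. Incoherence gives $\Pi_{ee}\le h:=2\mu r/n_1$. As $\Pi$ is an orthogonal projector, $|\Pi_{ee'}|\le h$ and $\sum_e\Pi_{ee'}^2\le h$. Define
\[
\mathcal K=\Bigl\{H\in\cT:\sum_e|H_e|\le1\Bigr\},\qquad X=\sup_{H\in\mathcal K}\Bigl|\sum_e(1-\chi_e/p)|H_e|\Bigr| .
\]
Let $\Xi_e=\sigma_e\chi_e/p$ with independent uniform signs $\sigma_e$. Symmetrization and the contraction principle for $x\mapsto|x|$ each cost a factor $2$ \cite[Lemma 6.3 and Theorem 4.12]{LT91}. So for $t>0$,
\[
\mathbb E\exp(tX)\le\mathbb E\exp\Bigl(4t\sup_{H\in\mathcal K}|\inner{\Xi,H}|\Bigr)\le\mathbb E\exp\bigl(4t\|\PT\Xi\|_{\max}\bigr).
\]
Take $t=p/(64h)$. Since $\cosh x-1\le x^2$ for $|x|\le1$, every entry $e'$ satisfies
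\[
\mathbb E\exp\bigl(\pm4t(\PT\Xi)_{e'}\bigr)=\prod_e\Bigl(1+p\bigl(\cosh(4t\Pi_{ee'}/p)-1\bigr)\Bigr)\le\exp(16t^2h/p).
\]
By Markov's inequality, $\Pr[X\ge\frac12]\le2n_1n_2\exp(-p/(256h))\le n^{-3}$. When $X<\frac12$, every $H\in\cT$ satisfies $\sum_e|H_e|\le\frac2p\sum_{e\in\Omega_0}|H_e|$. This is (b).

These two conditions let us turn an approximate certificate into an exact one.

\begin{lemma}\label{lem:correct}
Assume (a) and (b). Let $E\in\cT$ and $\beta=4\sqrt{n_1n_2}\,\|E\|_{\max}$. There is $Y_1$ supported on $\Omega_0$ with $\PT Y_1=E$, $\|Y_1\|_{\max}\le\beta w$ and $\|Y_1\|\le\beta$.
\end{lemma}

\begin{proof}
By (b), $|\inner{E,H}|\le\beta w\sum_{e\in\Omega_0}|H_e|$ for all $H\in\cT$. Thus $H|_{\Omega_0}\mapsto\inner{E,H}$ is a well-defined functional of norm at most $\beta w$ on a subspace of $\ell_1(\Omega_0)$. Let $Y_1$ represent a Hahn--Banach extension. By (a), $Y_1\in\beta\cS$, so \eqref{eq:schur} bounds its spectral norm.
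\end{proof}

\subsection{The Certificate at the Optimal Rate}

We use the following result. It is Theorem 2.1 of \cite{Har26}, combined with the formula for the tangent residual given just before that theorem.

\begin{lemma}[\cite{Har26}]\label{lem:hariri}
There is a universal constant $C_0$ with the following property. Let $U\Sigma V^\top$ be a $\mu$-incoherent $d_1\times d_2$ matrix of rank $r$, and let $d=d_1+d_2$. Sample its entries independently with a common probability that is at least $C_0\mu r\log d/\min(d_1,d_2)$. With probability at least $1-d^{-3}$, some $Y$ supported on the sample satisfies
\[
\|\PN Y\|\le3/8,\qquad\|UV^\top-\PT Y\|_F\le16^{-\lfloor\log_4d\rfloor}\sqrt r\le16\sqrt r/d^2 .
\]
\end{lemma}

We also need an entrywise bound that keeps $K$ independent of the aspect ratio. To get it, we apply Lemma~\ref{lem:hariri} to a nearly square matrix and fold the certificate back.

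Let $t=\lfloor n_2/n_1\rfloor$. Let $F\in\R^{tn_1\times n_1}$ repeat each coordinate $t$ times and divide by $\sqrt t$, so that $F^\top F=I$. The matrix $F\Ms=(FU)\Sigma V^\top$ is $\mu$-incoherent. Sample its entries with probability $p/t$. The events that an entry of $\Ms$ has a sampled copy are independent, and each has probability at most $p$. We can therefore couple the two samples so that all such entries lie in $\Omega_0$.

Here $n\le d\le2n$, so Lemma~\ref{lem:hariri} applies when $C\ge2C_0$. It gives $Y'=FUV^\top-E'+W'$, where $E'$ is tangent and $W'$ is normal at $F\Ms$. These satisfy $\|E'\|_F\le16\sqrt r/n^2$ and $\|W'\|\le3/8$. In particular, $\|Y'\|\le2$. Put
\[
Y_0=F^\top Y'=UV^\top-F^\top E'+F^\top W' .
\]
Then $Y_0$ is supported on $\Omega_0$, $F^\top E'\in\cT$, and $F^\top W'\in\cT^\perp$ has norm at most $3/8$.

The number of sampled copies of an entry is binomial with mean $p\le1$. With probability $1-O(n^{-3})$, it is $O(\log n)$ for every entry. Each column of $Y'$ has norm at most $2$, so Cauchy--Schwarz gives
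\[
\|Y_0\|_{\max}=O\bigl(\sqrt{(\log n)/t}\bigr)=O\bigl(pn_1\sqrt{\log n}\bigr)\,w=O(\mu r\log^{3/2}n)\,w .
\]
Apply Lemma~\ref{lem:correct} to $E=F^\top E'$, for which $\beta\le32\sqrt r/n\le1/8$. The matrix $Y=Y_0+Y_1$ satisfies (c). This proves Lemma~\ref{lem:good}. \qed

\subsection{A Certificate from Classical Tools}\label{app:golf}

We now prove (c) without Lemma~\ref{lem:hariri}, assuming $p\ge C\mu r\log n\log(2\mu r)/n_1$. The proofs of (a) and (b) are unchanged. We use the golfing scheme~\cite{Gro11} with the norms of Chen~\cite{Che15}. Lemma~\ref{lem:correct} allows us to stop after $\ell=\lceil\log_2(16\mu r)\rceil$ rounds.

Write $\Omega_0$ as the union of $\ell$ independent samples, each of rate $p'\ge p/\ell$. Then $\varrho:=\mu r/(p'n_1)=O(1/(C\log n))$. Define
\[
\|H\|_\sharp=\max\Bigl\{\max_{i,j}\frac{|H_{ij}|}{\mu r\,\omega_i\omega_j},\ \max_i\frac{\|H_i\|}{\sqrt{\mu r}\,\omega_i},\ \max_j\frac{\|(H^\top)_j\|}{\sqrt{\mu r}\,\omega_j}\Bigr\}.
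\]
Fix $H$ with $\|H\|_\sharp\le1$. Let $\Xi_{ij}=(\chi_{ij}/p'-1)H_{ij}$, where $\chi$ is the indicator of one of the samples. Consider
\[
\Xi,\qquad\frac{(\PT\Xi)_{ij}}{\mu r\,\omega_i\omega_j},\qquad\frac{(\Xi V)_i}{\sqrt{\mu r}\,\omega_i},\qquad\frac{(\Xi^\top U)_j}{\sqrt{\mu r}\,\omega_j}.
\]
Each is a sum of independent centered terms of norm at most $2\varrho$, with variance parameter at most $2\varrho$. For the first, this follows from the entry, row and column bounds on $H$. For the second, use the entry bound and the bounds on $\Pi$ above. For the last two, use the bounds on $H$ and incoherence.

By the matrix Bernstein inequality~\cite{Tro12}, with probability $1-O(n^{-5})$ all of them have norm $O(\sqrt{\varrho\log n}+\varrho\log n)\le1/8$. We also have $\|(\PT\Xi)_i\|\le\|U_i\|\|\Xi\|+\|(\Xi V)_i\|$, and likewise for columns. Hence
\[
\|\Xi\|\le1/8,\qquad\|\PT\Xi\|_\sharp\le1/2 .
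\]

Start with $H_0=UV^\top$, which has $\|H_0\|_\sharp\le1$. In round $t$, form $\Xi_t$ from $H_{t-1}$ and the $t$-th sample, and set $H_t=-\PT\Xi_t$. By independence and scaling, with probability $1-O(n^{-3})$ we have $\|H_t\|_\sharp\le2^{-t}$ and $\|\Xi_t\|\le2^{1-t}/8$ for all $t\le\ell$. The matrix $Y_0=\sum_{t=1}^\ell(H_{t-1}+\Xi_t)$ is supported on $\Omega_0$ and satisfies
\[
\PT Y_0=UV^\top-H_\ell,\qquad\|\PN Y_0\|\le1/4,\qquad\|Y_0\|_{\max}\le4\mu r\ell\,w .
\]
Apply Lemma~\ref{lem:correct} to $E=H_\ell$, for which $\beta\le4\mu r\,2^{-\ell}\le1/4$. Then $Y_0+Y_1$ satisfies (c) with $K=5\mu r\ell=O(\mu r\log n)$. \qed

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
We work with nonnegative vectors in dimension $d'=2d$. Replace $g_t$ by $(g_t,-g_t)$, $v$ by $(v,v)$, and $u$ by the pair of its positive and negative parts. The output is the difference of the two halves of the iterate, whose norm is at most that of the iterate. It therefore suffices to prove the bound for $u\ge0$ and positive iterates, assuming $\|g_t''\|^2\le2$.

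For each coordinate $c$, let $\phi_c$ be a function with $\phi_c'(y)=v_c\ln(1+e^{y/v_c})$. Then
\begin{equation}\label{eq:softplus}
0<\phi_c''=1-e^{-\phi_c'/v_c}\le\min\{1,\ \phi_c'/v_c\}.
\end{equation}
The rule is
\[
x_{t,c}=\phi_c'(y_{t,c}),\qquad y_{t+1}=y_t-\eta\widetilde g_t,\qquad\widetilde g_t=g_t+16\eta v+4\eta x_t ,
\]
with $y_1$ chosen so that $x_{1,c}=\min\{1,1/v_c\}/d'$.

Let $\mathcal D$ be the Bregman divergence of the convex conjugate $\sum_c\phi_c^*$. We have $(\phi_c^*)''(x)=1/(1-e^{-x/v_c})\le1+v_c/x$. Since $u_c\le\min\{1,1/v_c\}=d'x_{1,c}$,
\[
\mathcal D(u,x_1)\le\tfrac12\|u-x_1\|^2+\sum_cv_c\Bigl(u_c\ln\frac{u_c}{x_{1,c}}-u_c+x_{1,c}\Bigr)\le2+\ln d' .
\]
The three-point identity for Bregman divergences gives
\begin{equation}\label{eq:three}
\eta\inner{\widetilde g_t,x_t-u}=\mathcal D(u,x_t)-\mathcal D(u,x_{t+1})+\sum_ch_c(-\eta\widetilde g_{t,c}),
\end{equation}
where $h_c(s)=\phi_c(y_{t,c}+s)-\phi_c(y_{t,c})-sx_{t,c}$.

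By \eqref{eq:softplus}, $h_c(s)\le s^2/2$ for all $s$. Also $\ln\phi_c'$ is $(1/v_c)$-Lipschitz, so $h_c(s)\le2x_{t,c}s^2/v_c$ whenever $|s|\le v_c$. Write $-\eta\widetilde g_t=s'+s''$, with $s'=-\eta(g_t'+16\eta v)$ and $s''=-\eta(g_t''+4\eta x_t)$. Then $|2s_c'|\le4\eta v_c\le v_c$. By convexity of $h_c$,
\begin{align*}
\sum_ch_c(s_c'+s_c'')&\le\frac12\sum_c\bigl(h_c(2s_c')+h_c(2s_c'')\bigr)
\le16\eta^2\inner{v,x_t}+\|s''\|^2\\
&\le16\eta^2\inner{v,x_t}+4\eta^2+\eta^2\|x_t\|^2 .
\end{align*}
On the other hand,
\[
\inner{\widetilde g_t,x_t-u}\ge\inner{g_t,x_t-u}+16\eta(\inner{v,x_t}-1)+2\eta(\|x_t\|^2-1).
\]
Substitute both bounds into \eqref{eq:three}, divide by $\eta$, and sum over $t$. The terms $\inner{v,x_t}$ cancel and the divergences telescope, which gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
For each column, $\cT$ contains a nonzero matrix supported on that column. By (b), every column contains a revealed entry. So $m\ge n_2\ge n/2$.

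Let $\Theta$ be a fresh matrix with $k_0$ columns and independent $N(0,1/k_0)$ entries. For a fixed matrix $X$ with $n$ rows, the Johnson--Lindenstrauss lemma for inner products shows that $X\Theta$ is a $(\theta/20)$-sketch of $XX^\top$ with probability at least $1-\zeta$. Taking $X=(B_1,\dots,B_T)/\sqrt T$ gives $B$ in time $O(nTk_0^2)$.

For $B_t$, let $H=-\frac\eta{2\lambda}\sum_{s<t}\Lambda_s$, so that $W_t=e^{2H}$. The matrix $H$ has $O(m)$ nonzero entries and norm at most $\eta T$. A Taylor polynomial $\pi$ of the exponential, of degree $O(\eta T+\log(1/\theta))=\tO(1/\eta)$, satisfies
\[
(1-\theta/20)W_t\preceq\pi(H)^2\preceq(1+\theta/20)W_t .
\]
Thus $\pi(H)^2-W_t=W_t^{1/2}\Xi W_t^{1/2}$ for some $\Xi$ with $\|\Xi\|\le\theta/20$, and so $\pi(H)$ is a $(\theta/20)$-sketch of $W_t$. With probability at least $1-\zeta$, the matrix $B'=\pi(H)\Theta$ is then a $(\theta/8)$-sketch of $W_t$. In particular, $\|B'\|_F^2$ is within a factor $1\pm\theta/8$ of $\tr W_t$. It follows that
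\[
B_t=B'\sqrt{\rho/(1+\|B'\|_F^2)}
\]
is a $\theta$-sketch of $E_t$. Computing it takes $\tO(k_0/\eta)$ sparse matrix-vector products.

Finally, $L(R_t)$ is the optimum of a packing LP with $2m$ nonzero constraint coefficients: maximize $\sum_\Omega|(R_t)_{ij}|x_{ij}$ over $x\ge0$ subject to the vertex capacities. The optimum is within a factor $\mathrm{poly}(n)$ of $\max_\Omega|(R_t)_{ij}|$. Young's deterministic algorithm~\cite{You14} solves mixed packing and covering feasibility problems with $O(m)$ nonzeros up to a factor $1+\eps'$ in time $O(m\log m/\eps'^2)$. Binary search on the objective value, with $\eps'=\Theta(\theta/\lambda)$, yields a feasible $x$ of value at least $(\lambda/\lambda')L(R_t)$. Giving each $x_{ij}$ the sign of $(R_t)_{ij}$ produces $S_t$.
\end{proof}

\end{document}
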